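# On What Reptile Updates Reveal about the Transfer Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reptile and federated averaging observe a population of tasks only through the average displacement produced by local SGD. For quadratic losses, suitable displacements are known to give the MAML gradient exactly. We ask whether they determine the transfer risk in general, when the server may choose the initializations, step sizes and mini-batches. They do not: all mean updates can vanish identically while the transfer risk follows an arbitrary periodic profile. We then find how much they reveal when test-time adaptation has small total step size $\tau$. For Lipschitz smooth losses, they determine the meta-gradient to accuracy $\Theta(\tau^2)$. Further smoothness helps only up to an order barrier of $\tau^4+\tau^3/m$, where $m$ is the number of test-time shots. The barrier holds for convex losses, and a linear combination of Reptile updates attains it with four labels per training task.

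## 1 Introduction

Reptile [3] is attractive for personalized federated learning because it asks little of each user. The user fine-tunes a shared model by SGD, and the server averages the results, as in FedAvg [4]. MAML [2] instead differentiates through the fine-tuning.

Al-Shedivat, Li, Xing and Talwalkar [1] compare the data efficiency of these methods by assigning an objective to each. MAML minimizes a held-out estimate of the transfer risk. Reptile, they argue, approximately minimizes the post-adaptation training loss $\mathcal L_{\rm emp}$, and therefore pays an extra $O(1/m)$ term with $m$ labels per task. They leave a sharper analysis of this approximation open.

The plain Reptile update is only one of many that a server can request. It can vary the step sizes and mini-batches, and combine the answers. For quadratic losses, this freedom recovers MAML exactly [5]. We therefore ask: *do the mean Reptile updates, taken all together, contain enough information to optimize $\mathcal L_{\rm emp}$ or the transfer risk?*

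**Contributions.**

1. We construct task distributions in three dimensions for which every mean update is exactly zero, although the initialization decides whether the transfer risk is near 0 or near 1.
2. For short inner loops, under Lipschitz and smoothness assumptions, we show that the updates determine the gradients of both objectives to within $\Theta(\tau^2)$.
3. For smoother losses, we give an estimator with error $O(\tau^4+\tau^3/m)$ and prove a matching barrier. For $\mathcal L_{\rm emp}$ the order is $\tau^4$.

## 2 Related Work

**Approximating the meta-gradient.** Nichol et al. [3] expand Reptile and MAML to first order in the step size and find the same two terms with different weights. Fallah et al. [7] exhibit an error floor for first-order MAML and remove it with a Hessian-free method. Other analyses pass to regularized objectives [8, 9] or to the cumulative loss along the trajectory [10]. Chayti and Jaggi [8] remark that the bias of Reptile is unclear in general. These works study particular algorithms, whereas our lower bounds cover every use of the mean updates.

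**Local update methods.** The closest work is that of Charles and Konečný [5], whose clients return linear combinations of the gradients along an SGD trajectory. For quadratics and full gradients, they show that this family contains MAML. Charles and Rush [6] show that, beyond quadratics, the FedAvg vector field can be non-conservative and can cycle. That does not prevent other schedules, or combinations of them, from recovering the meta-gradient. To our knowledge, this possibility had not been ruled out.

**Techniques.** We use Butcher's rooted-tree expansions [11], the summation identity underlying Rota–Baxter algebras [12], and lower bounds by moment matching [13]. Our access model resembles statistical queries [14]. Activating parts of a loss in sequence is familiar from optimization lower bounds [15].

## 3 Background

### 3.1 Meta-learning Formulation

An example $z$ defines a loss $\ell_z:\mathbb R^d\to\mathbb R$. Draw a task $\mathcal D\sim\mathbb P$ and then i.i.d. examples $z_0,z_1,\dots\sim\mathcal D$. At test time, an initialization $\theta_0=\theta$ is adapted by
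$$\theta_{t+1}=\theta_t-\alpha_t\nabla L_S(\theta_t)\quad(0\le t<T),\qquad L_S=\frac1m\sum_{j=1}^m\ell_{z_j},$$
with fixed step sizes $\alpha_t\in(0,1]$. Put $\tau=\sum_t\alpha_t$. With infinitely many training tasks, the two objectives become
$$\mathcal R(\theta)=\mathbb E\,\ell_{z_0}(\theta_T),\qquad \mathcal L_{\rm emp}(\theta)=\mathbb E\,L_S(\theta_T).$$

**Notation.** $\mathcal F_p$ is the class of $C^p$ losses whose derivatives of orders $1,\dots,p$ have operator norm at most 1. An $L$-Lipschitz, $\gamma$-smooth $C^2$ loss rescales to $\mathcal F_2$. Then $\tau$ becomes $\gamma\sum_t\alpha_t$, and gradients are measured in units of $L$. Constants $c,C>0$ depend at most on $p$.

### 3.2 Reptile-type Methods

**Definition 1.** A *schedule* is a finite array $a=(a_{t,j})$ of nonnegative numbers with $\sum_j a_{t,j}\le1$ for each $t$. Its *length* is $\sum_{t,j}a_{t,j}$. Starting at $\theta$, run
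$$\theta_{t+1}=\theta_t-\sum_j a_{t,j}\nabla\ell_{z_j}(\theta_t).$$
The *mean update* is $U(\theta,a)=\mathbb E[\theta_{\rm end}-\theta]$. A method is of *Reptile type* if it accesses $\mathbb P$ only through values of $U$.

In the limit of many tasks, this class includes Reptile, first-order MAML, FedAvg with any server optimizer, and the non-proximal methods of [5]. Queries may be adaptive. There is no limit on their number or on the number of examples per task.

## 4 Analysis

Proofs are in Appendix A.

### 4.1 What the Mean Updates Determine

For long inner loops, the updates can be completely uninformative.

**Theorem 1.** *Let $p\ge2$ and $\varepsilon>0$, and let $G:\mathbb R\to[0,1]$ be continuous and $2\pi$-periodic. There are a number $\tau_0$ and a task distribution on $\mathbb R^3$, with losses in $\mathcal F_p$ taking values in $[0,1+\varepsilon]$, such that:*

1. *$U(\theta,a)=0$ for every $\theta$ and every schedule $a$.*
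2. *Whenever $\tau\ge\tau_0$, we have $\mathcal L_{\rm emp}=\mathcal R$ and $|\mathcal R(\theta)-G(s)|\le\varepsilon$ for all $\theta$, where $s$ is the first coordinate of $\theta$.*

Take $G$ equal to 1 outside a short, randomly placed arc and to 0 at its center. The output of a Reptile-type method is independent of the arc. Its worst-case excess transfer risk can therefore be made arbitrarily close to 1.

For short inner loops, the updates carry partial information.

**Theorem 2.** *Let $\tau\le1$.*

1. *For losses in $\mathcal F_2$, the function $U(\theta,\cdot)$ determines $\nabla\mathcal R(\theta)$ and $\nabla\mathcal L_{\rm emp}(\theta)$ to within $2\tau^2$.*
2. *For each $p\ge2$ there are task distributions $\mathbb P_\omega$ on $\mathbb R^2$, indexed by $\omega\in[0,2\pi]$, with $[0,1]$-valued losses in $\mathcal F_p$. Each has $U\equiv0$ and $\mathcal L_{\rm emp}=\mathcal R$, and*
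$$\frac1{2\pi}\int_0^{2\pi}\|\nabla\mathcal R_\omega(\theta)\|\,d\omega\ \ge\ c\,\tau^{2p-2}\qquad\text{for every }\theta .$$

The two parts match at $p=2$. The lower bound weakens as $p$ grows, which might suggest that enough smoothness permits any order of accuracy. A second, algebraic obstruction prevents this.

**Theorem 3.** *Let $\tau\le1/2$, and let $(\mathcal J,\Delta)$ be either $(\mathcal R,\ \tau^4+\tau^3/m)$ or $(\mathcal L_{\rm emp},\ \tau^4)$.*

1. *There are at most $C$ schedules $a^i$, each with at most four steps and length at most $\tau$, and weights $|w_i|\le C/\tau$, such that*
$$\Big\|\sum_i w_iU(\theta,a^i)-\nabla\mathcal J(\theta)\Big\|\le C\Delta$$
*for every $\theta$ and every task distribution with losses in $\mathcal F_6$, in any dimension. For $\mathcal J=\mathcal R$, the schedules use only four examples per task.*
2. *Let $p\ge2$, $H\in[\tau,1]$ and $0<\delta\le\tau^5$, and put $K=\log(1/\delta)/\log(2/H)$. There are task distributions $\mathbb P,\mathbb P'$ on $\mathbb R^5$, with convex losses in $\mathcal F_p$, such that*
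$$\|U_{\mathbb P}(\theta,a)-U_{\mathbb P'}(\theta,a)\|\le\delta,\qquad \|\nabla\mathcal J_{\mathbb P}(\theta)-\nabla\mathcal J_{\mathbb P'}(\theta)\|\ge cK^{-15}\Delta$$
*for all $\|\theta\|\le1$ and all schedules of length at most $H$. Both objectives have stationary points in the unit ball.*

Consider a method that works in the unit ball, uses schedules of length at most $H$, and sees $U$ to precision $\delta$. It cannot distinguish $\mathbb P$ from $\mathbb P'$. For one of them, its output therefore has expected gradient norm at least $cK^{-15}\Delta/2$.

If $H$ and $\delta$ are fixed positive powers of $\tau$, then $K$ is bounded and the two parts match up to a constant. Part 1 itself works with $H=\tau$ and $\delta=\tau^5$. For $H=1$, the parts match up to a polylogarithm in $1/\delta$.

**Observations.**

- **O1.** In the constructions of Theorems 1 and 2, all examples of a task have the same loss. Neither additional labels nor active selection of labels can help.
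- **O2.** Reptile-type methods do have an unavoidable $1/m$ term, but it is of third order in $\tau$. Here $m$ counts test-time shots, and the lower bound allows unlimited training labels.
- **O3.** The losses in Theorem 3(2) are convex polynomials of degree at most four on the region visited. The exact recovery of [5] thus fails already for low-degree convex losses.

### 4.2 Implications for Federated Learning

**Allocating labels.** The bound on $\mathcal R-\mathcal L_{\rm emp}$ in [1] favors many labels per task for Reptile. For short inner loops, combining schedules removes this need. Each task contributes a vector of norm at most $C$ to the estimator of Theorem 3(1). Spreading $B$ labels over $B/4$ tasks therefore estimates $\nabla\mathcal R$ at a given point with root-mean-square error $O(\tau^4+\tau^3/m+B^{-1/2})$.

**Choosing what clients send.** Passing these limits requires information beyond mean SGD displacements. Hessian-free MAML [7], for example, evaluates gradients at points off the SGD trajectory. Our lower bounds also do not cover servers that inspect individual updates, or clients that use momentum, proximal terms or data-dependent step sizes.

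## 5 Conclusion

The view of Reptile as an optimizer of $\mathcal L_{\rm emp}$ is a small-step approximation. Tuning can improve it to a definite order, and for long inner loops it can fail entirely. These are worst-case results for constructed losses. We have not determined the sharp order for $\mathcal F_3$, $\mathcal F_4$ and $\mathcal F_5$, or whether the barrier of Theorem 3 persists for exact updates and unbounded schedules. Theorems 1 and 2 need neither restriction.

## References

[1] M. Al-Shedivat, L. Li, E. Xing, A. Talwalkar. On data efficiency of meta-learning. arXiv:2102.00127, 2021.

[2] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

[3] A. Nichol, J. Achiam, J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

[4] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

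[5] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. arXiv:2103.05032, 2021. See also arXiv:2007.00878.

[6] Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.

[7] A. Fallah, A. Mokhtari, A. Ozdaglar. On the convergence theory of gradient-based model-agnostic meta-learning algorithms. arXiv:1908.10400, 2019.

[8] E. M. Chayti, M. Jaggi. A new first-order meta-learning algorithm with convergence guarantees. arXiv:2409.03682, 2024.

[9] K. Mishchenko, S. Hanzely, P. Richtárik. Convergence of first-order algorithms for meta-learning with Moreau envelopes. arXiv:2301.06806, 2023.

[10] A. Baumann, J. Hübotter, Z. Akata, A. Krause. Task vector descent: learning from non-IID batches. arXiv:2610.05402, 2026.

[11] E. Hairer, C. Lubich, G. Wanner. *Geometric Numerical Integration*. Springer, 2006.

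[12] G. Baxter. An analytic problem whose solution follows from a simple algebraic identity. Pacific J. Math., 1960.

[13] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Relat. Fields, 1999.

[14] M. Kearns. Efficient noise-tolerant learning from statistical queries. J. ACM, 1998.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

## Appendix A: Proofs

We bound Taylor remainders with the following standard fact. In a gradient recursion of total length at most 1, the $j$-th derivatives of the iterates, with respect to the starting point and to bounded parameters multiplying the losses, are bounded in terms of the first $j+1$ derivatives of the losses. The bound is independent of the dimension and the number of steps. It follows by differentiating the recursion and applying the discrete Grönwall inequality.

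### A.1 Symmetrization

In the constructions of A.2 and A.3, each task has a single loss. Hence $\mathcal L_{\rm emp}=\mathcal R$, and a schedule is gradient descent with steps in $[0,1]$.

**Lemma 1.** *Write $\theta=(s,y)$. Let $g(s,y)$ be a random loss with a fixed period in each coordinate of $y$. Let the task loss be $g(s,\zeta y+y^*)$, where $\zeta$ is a uniform sign, $y^*$ is uniform on a period cell, and $g,\zeta,y^*$ are independent. Then the $y$-components of $U$ vanish. Moreover, the $s$-component of $U$ and the risk $\mathcal R$ equal the mean $s$-displacement and the mean final loss of descent on $g$ from $(s,y_0)$, with $y_0$ uniform.*

*Proof.* Descent on the task loss is descent on $g$ from $y_0=\zeta y+y^*$, with the $y$-displacement multiplied by $\zeta$. Modulo the period, $y_0$ is uniform and independent of $(g,\zeta)$. ∎

We also use a *no-crossing* property. If a loss in $\mathcal F_2$ has $\partial_u g=0$ on a hyperplane $u=u^*$, then $|\partial_ug|\le|u-u^*|$. No step of size at most 1 can cross that hyperplane.

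### A.2 Proof of Theorem 1

The coordinates are $(s,u,w)$, and $u$ acts as a clock. An early phase records $s$ in $w$. A late phase, in which $s$ cannot move, charges a loss that depends on this record.

**Construction.** Assume $\varepsilon<1/2$. Choose disjoint closed arcs $A_1,\dots,A_k$ covering all but a fraction $\varepsilon$ of the circle. Make them so short that $G$ varies by at most $\varepsilon$ on any interval of their length. Pick $\sigma_i\in A_i$, put $w_i=2\pi i/k$, and let $W$ be a smooth periodic function equal to $w_i$ on $A_i$. Fix $0<r<\min(\varepsilon,\pi/k)$.

Choose smooth $2\pi$-periodic functions with values in $[0,1]$ as follows:

- $\psi$ is even, nondecreasing on $[0,\pi]$, zero on $[0,2r]$ and one on $[3r,\pi]$.
- $\chi$ is even, nonincreasing on $[0,\pi]$, one on $[0,r]$ and zero on $[2r,\pi]$.
- $\beta_1,\dots,\beta_k$ have disjoint supports, and $\beta_i=1$ within distance $r$ of $w_i$.

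Draw a uniform sign $\xi$ and an independent uniform phase $\phi$. With $\sigma=\xi s+\phi$, set
$$g=1+\mu(1-\cos u)+\nu\,\psi(u)\big(1-\cos(w-W(\sigma))\big)+\chi(u)B(w),$$
$$B(w)=\sum_i\big(G(\xi(\sigma_i-\phi))-1\big)\beta_i(w)\in[-1,0].$$
Take $\nu\in(0,\varepsilon]$ so small that the first $p$ pure $s$-derivatives of $g$ are at most $1/2$, and put $\mu=\nu r\sin(r)/\pi$. Then $0\le g\le1+4\varepsilon$.

For large $\Lambda$, the loss $g(s,u/\Lambda,w/\Lambda)$ lies in $\mathcal F_p$. Apply Lemma 1 to it. We continue in the unstretched coordinates, where the steps in $u$ and $w$ are multiplied by $\Lambda^{-2}$.

**The updates vanish.** For $u\in[0,\pi]$ we have $\partial_ug\ge\mu\sin u\ge0$, and $g$ is even in $u$. Represent $u$ in $[-\pi,\pi]$. By no-crossing, $|u|$ never increases.

While $|u|>2r$, the function $B$ has no effect on the run. Once $|u|\le2r$, the coordinate $s$ is frozen. The $s$-displacement is therefore the same as with $B=0$. In that case it equals $\xi$ times the displacement of $\sigma$, which is independent of $\xi$ because $\sigma$ starts uniform. Its mean is zero, so $U\equiv0$.

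**The risk.** With probability $1-O(\varepsilon)$, the run starts with $\sigma$ in the interior of some $A_i$, with $4r\le|u|\le\pi-r$, and with $|w-w_i|\le\pi-r$ modulo $2\pi$. Then $s$ never moves. Measure time by $\Lambda^{-2}\sum\alpha_t$.

During steps that start with $|u|\ge3r$, the clock has speed at most $\mu$. These steps therefore last at least $r/\mu=\pi/(\nu\sin r)$ before $|u|$ drops below $3r$. Meanwhile $|w-w_i|$ decreases at speed at least $\nu\sin r$ until it is at most $r$. It then stays at most $r$, because $B'=0$ there.

The clock has speed at least $\mu\sin r$ until $|u|\le r$. So for $\tau\ge\tau_0:=\Lambda^2\pi/(\mu\sin r)$, the final loss is
$$\mu(1-\cos u)+G(\xi(\sigma_i-\phi))=G(s)+O(\varepsilon).$$
Dividing $\varepsilon$ by an absolute constant completes the proof. ∎

### A.3 Proof of Theorem 2

**Part 1.** Let $q=\ell_{z_0}$ for $\mathcal R$ and $q=L_S$ for $\mathcal L_{\rm emp}$. With $H_t=\nabla^2L_S(\theta_t)$, the required gradient is
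$$\mathbb E\big[(I-\alpha_0H_0)\cdots(I-\alpha_{T-1}H_{T-1})\nabla q(\theta_T)\big].$$
The terms with two or more Hessians total at most $e^\tau-1-\tau\le\tau^2$. Also $\|\nabla q(\theta_T)-\nabla q(\theta_t)\|\le\tau$. The gradient is thus within $2\tau^2$ of
$$\mathbb E\nabla q(\theta_T)-\sum_t\alpha_t\,\mathbb E[H_t\nabla q(\theta_t)].$$
Appending a unit step on $q$ or $L_S$ to a schedule changes $U$ by minus the corresponding mean gradient at its endpoint. Hence $U$ determines $\mathbb E\nabla q(\theta_T)$. It also determines $\mathbb E\nabla L_S(\theta_t-\eta\nabla q(\theta_t))$ for $\eta\in[0,1]$, whose right derivative at $\eta=0$ is $-\mathbb E[H_t\nabla q(\theta_t)]$.

**Part 2: construction.** We place many short early and late phases along the clock. Fix a smooth $2\pi$-periodic function $c_0$ with $|c_0'|\le1$, with $c_0'\le0$ on $[0,\pi]$ and $c_0'\ge0$ on $[\pi,2\pi]$, and with $c_0'=-1$ on $[1,2]$. Fix a smooth function $b$ supported in $[0,2]$ with $b(v)=e^{-2/v}$ on $(0,1]$. On that interval, $b'>0$ and $b''\ge0$.

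Let $\kappa\le1/100$ and $\epsilon_0$ be small positive constants. Put $\lambda=\kappa\tau$ and $\epsilon=\epsilon_0\lambda^{p-1}$. Let $Z=\{j\in4\mathbb Z:\lambda j\in[1.3,1.7]\}$, so that $\lambda|Z|\ge0.09$. With independent uniform phases $\phi_j$, define
$$Q(x,y)=\sum_{j\in Z}\big[b(j-y)\cos(x-\phi_j)+\cos(\phi_j-\omega)\,b(y-j)\big],$$
$$g(s,u)=\tfrac12+\kappa c_0(u)+\epsilon\kappa\lambda\,Q(s/\lambda,u/\lambda)\qquad(0\le u\le2\pi).$$
Extend $g$ periodically in $u$ and apply Lemma 1.

The summands of $Q$ do not overlap, so the $i$-th derivative of the last term of $g$ is $O(\epsilon_0\kappa\lambda^{p-i})$. For small constants, $g\in\mathcal F_p$, $0\le g\le1$ and $|\partial_ug|\le2\kappa$. Moreover, $\partial_ug\le0$ on $[0,\pi]$.

**The updates vanish.** By no-crossing, $u$ moves monotonically toward $\pi$. The coordinate $s$ changes only in steps that start in a strip $j-2<u/\lambda<j$. For each $j$, these steps are consecutive.

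Whether this strip is visited, and the time and point $(s_*,u_*)$ of first entry, do not depend on $\phi_j$. Condition on the starting point and on the other phases. The substitution $\phi_j\mapsto2s_*/\lambda-\phi_j$ preserves the law of $\phi_j$ and reflects the run inside the strip about $s_*$. The $s$-displacement in each strip thus has mean zero, and $U\equiv0$.

**The risk.** At test time, $u$ travels at most $2\lambda$. A run with $u_0\notin[1.1,1.9]$ never meets the support of $Q$, so its final loss is independent of $s$. The other runs stay in $1\le u\le2$.

For these runs, put $X_t=\theta_t/\lambda$, $h_t=\alpha_t/\tau$ and $e=(0,1)$. Then
$$X_{t+1}=X_t+h_t\big(e-\epsilon\nabla Q(X_t)\big).$$
The final loss is a constant plus $\kappa\lambda V$, where $V=-e\cdot X_T+\epsilon Q(X_T)$.

Let $\sigma_t=\sum_{r<t}h_r$ and $\bar X_t=X_0+\sigma_te$. We have $X_t=\bar X_t+\epsilon X_t'+\epsilon^2X_t''+O(\epsilon^3)$, with
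$$X_t'=-\sum_{r<t}h_r\nabla Q(\bar X_r),\qquad X_T''=-\sum_{t<T}h_t\nabla^2Q(\bar X_t)X_t'.$$
Hence $V=V_0+\epsilon V_1+\epsilon^2V_2+O(\epsilon^3)$. Here $V_0$ is independent of $s$, and $V_1$ is linear in $Q$ and so has mean zero. The next term is
$$V_2=-\sum_rh_r\nabla Q(\bar X_r)\cdot\Big[\nabla Q(\bar X_T)+\sum_{r<t<T}h_t\,\partial_y\nabla Q(\bar X_t)\Big].$$
For $y\le y'$, averaging over the phases gives
$$\mathbb E[\nabla Q(x,y)\cdot\nabla Q(x,y')]=-\tfrac12\cos(x-\omega)\sum_{j\in Z}b'(j-y)\,b'(y'-j)+(\text{terms free of }x,\omega).$$
Define $\Psi(v)=\int_0^vb'(x)b'(v-x)\,dx$. It is positive and nondecreasing on $(0,1]$. Integrating over $u_0/\lambda$, which has density $\lambda/2\pi$, yields
$$\mathcal R_\omega(\theta)=\text{const}+\kappa\lambda\epsilon^2\big[A\cos(s/\lambda-\omega)+O(\epsilon)\big],$$
$$A=\frac{\lambda|Z|}{4\pi}\sum_rh_r\Big[\Psi(1-\sigma_r)+\sum_{r<t<T}h_t\Psi'(\sigma_t-\sigma_r)\Big]\ \ge\ \frac{0.09}{4\pi}\int_0^1\Psi .$$
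Shifting all phases shows that $\mathcal R_\omega$ is a $2\pi$-periodic function of $s/\lambda-\omega$ alone. For small $\epsilon_0$, its oscillation is at least $A\kappa\lambda\epsilon^2$. The average of $|\partial_s\mathcal R_\omega|$ over $\omega$ is therefore at least $A\kappa\epsilon^2/\pi\ge c\tau^{2p-2}$. ∎

### A.4 Tree Expansions

We need a multilinear form of Butcher's expansion. Consider the recursion
$$\theta_{t+1}=\theta_t-\sum_{v=1}^k\epsilon_vb_{v,t}\nabla P_v(\theta_t).$$
For a tree with root $v$ and branches $\mathsf t_1,\dots,\mathsf t_j$, define
$$F(\mathsf t)=D^j\nabla P_v(\theta_0)[F(\mathsf t_1),\dots,F(\mathsf t_j)],\qquad \Gamma_t(\mathsf t)=\sum_{r<t}b_{v,r}\prod_i\Gamma_r(\mathsf t_i).$$

**Lemma 2.** *The Taylor coefficients of $\epsilon_1\cdots\epsilon_k$ in $\theta_t$ and in $q(\theta_t)$ are, respectively,*
$$(-1)^k\sum_{\mathsf t}\Gamma_t(\mathsf t)F(\mathsf t),\qquad (-1)^k\sum_{\{\mathsf t_1,\dots,\mathsf t_j\}}\prod_i\Gamma_t(\mathsf t_i)\;D^jq(\theta_0)[F(\mathsf t_1),\dots,F(\mathsf t_j)].$$
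*The sums run over rooted trees and rooted forests on $\{1,\dots,k\}$.*

*Proof.* We induct on $k$. By Faà di Bruno's formula, the coefficient in $q(\theta_t)$ is a sum over set partitions of $D^jq$ applied to the coefficients of $\theta_t$ for the blocks. So the first formula up to order $k$ implies the second. Applying the second to each $q=\nabla P_v$ in the recursion gives the first at order $k+1$. ∎

Attach a vertex carrying $q$ to the roots of a forest. The scalar $D^jq[F(\mathsf t_1),\dots,F(\mathsf t_j)]$ is the *full contraction* of the resulting tree, with one derivative tensor per vertex and one summed index per edge. By the product rule, its gradient is the sum of $F$ over all choices of root.

### A.5 Proof of Theorem 3(1)

Write the test step sizes as $\tau h_t$ and expand in $\tau$. Apply Lemma 2 with every $P_v=L_S$ and $b_v=h$, and with $q$ as in A.3. This gives
$$\nabla\mathcal J(\theta)=\sum_{|\mathsf t|\le4}c_{\mathsf t}\,\tau^{|\mathsf t|-1}\,\mathbb EF(\mathsf t)+O(\tau^4).\tag{1}$$
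In each tree, one vertex carries $q$ and the others carry $L_S$. The coefficients $c_{\mathsf t}$ are bounded and depend only on $h$.

For $\mathcal R$, expand each $L_S$ into its examples. For a tree with at most three vertices, exchangeability turns $\mathbb EF$ into a known convex combination of boundedly many terms whose vertices carry examples from $z_0,z_1,z_2$. For a tree with four vertices, at most a fraction $3/m$ of the terms repeat an example. Since $\|F\|\le1$, we may give the four vertices distinct examples, at a cost of $O(\tau^3/m)$ in (1). For $\mathcal L_{\rm emp}$, we keep $L_S$ at every vertex.

It now suffices to recover each remaining $\mathbb EF(\mathsf t)$ with $k$ vertices to accuracy $O(\tau^{5-k})$, using weights $O(\tau^{-k})$.

Assign a time $t_v$ to each vertex, and consider the schedule that places weight $\epsilon_v$ on the loss of $v$ at step $t_v$. For $\epsilon\in[0,\tau/4]^k$, its mean update is a polynomial of degree four in $\epsilon$, up to $O(\tau^5)$. Interpolation on the grid $\frac\tau{16}\{0,\dots,4\}^k$ recovers the coefficient of $\epsilon_1\cdots\epsilon_k$ with the required accuracy and weights.

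By Lemma 2, this coefficient is $(-1)^k$ times the sum of $\mathbb EF$ over the trees in which every child has an earlier time than its parent. For $k\le2$, increasing times select a single tree. For $k=3$, the times $(1,1,2)$ select the root with two leaves, and $(1,2,3)$ add the chain.

For $k=4$, the expectation depends only on the shape of the tree. Write $E_1$ for a root with three leaves, $E_2$ for a root with a leaf and a two-vertex chain, $E_3$ for a root whose only child has two leaves, and $E_4$ for the chain.

| Times | Sum obtained |
|---|---|
| $(1,1,1,2)$ | $E_1$ |
| $(1,2,2,3)$ | $E_1+2E_2$ |
| $(1,1,2,3)$ | $E_1+2E_2+E_3$ |
| $(1,2,3,4)$ | $E_1+3E_2+E_3+E_4$ |

This system is triangular, so all four terms are recovered. ∎

### A.6 Proof of Theorem 3(2)

We find two linear relations among trees that every schedule satisfies and the transfer risk violates. We then realize them by task distributions.

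**Step 1: a task for each tree.** Let $\mathsf t$ be a rooted tree on $\{1,\dots,k\}$, with $k\in\{4,5\}$ and root 1. Some of its vertices may be marked. Examples are uniform signs $z$. Put $\xi_v(z)=z$ for marked $v$ and $\xi_v(z)=1$ otherwise. For $\theta=(x_1,\dots,x_5)$, set
$$P_v=x_v\prod_{v'\text{ child of }v}x_{v'},\qquad Q_z=\frac\lambda2\|\theta\|^2+\sum_v\epsilon_v\xi_v(z)P_v .$$
For now, the loss is $\kappa Q_z$ with a small constant $\kappa$. For a function $f$ of $(\lambda,\epsilon)$, let $[f]$ denote its coefficient of $\lambda^0\epsilon_1\cdots\epsilon_k$.

Two monomials $P_v$ share a variable only when their vertices are adjacent in $\mathsf t$. So only trees with the same edges as $\mathsf t$ contribute in Lemma 2. Contracting these edges uses up $x_2,\dots,x_k$. The full contraction is therefore $x_1$, and $F$ equals $e_1$ for root 1 and vanishes for every other root. At every $\theta$,
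$$[U]=(-\kappa)^k\,\mathbb E\Gamma_{\rm end}(\mathsf t)\,e_1,\qquad [\nabla\mathcal R]=-(-\kappa)^k\,\mathbb E\Big[\sum_{v\text{ unmarked}}\ \prod_{\mathsf b}\Gamma_T(\mathsf b)\Big]e_1,\tag{2}$$
where $\mathsf b$ ranges over the branches of $\mathsf t$ re-rooted at $v$. Marked vertices drop out of the sum because $z_0$ is independent and centered.

**Step 2: two identities.** For sequences $b$ and $X$, write $(I_bX)_t=\sum_{r<t}b_rX_r$. Splitting a double sum along its diagonal gives
$$(I_bX)(I_{b'}Y)-I_b(X\,I_{b'}Y)-I_{b'}(Y\,I_bX)=I_{bb'}(XY).\tag{3}$$
The right side depends on $X$ and $Y$ only through their product.

Given a schedule, put $h_t=\sum_ja_{t,j}$ and $\tilde h_t=\sum_ja_{t,j}z_j$. Write $I=I_h$, $J=I_{\tilde h}$, $u=I1$ and $\tilde u=J1$. Each $\Gamma(\mathsf t)$ is a nested expression with one $I$ per unmarked vertex and one $J$ per marked vertex.

In (3), take $b=b'=h$ and compare $(X,Y)=(u,u)$ with $(u^2,1)$. Applying $I$ to the result gives
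$$I\big((Iu)^2\big)+II(u^3)+III(u^2)-I\big(u\,I(u^2)\big)-2\,II(u\,Iu)=0.\tag{4}$$
Next take $b=\tilde h$ and $b'=h$, and compare $(\tilde u,1)$ with $(1,\tilde u)$. This gives
$$I(u\,J\tilde u)-IIJ\tilde u+IJI\tilde u-I(\tilde u\,I\tilde u)+II(\tilde u^2)-IJ(u\tilde u)=0.\tag{5}$$
Each identity has the form $\sum_ic_i\Gamma(\mathsf t_i)=0$, with $\sum_i|c_i|=6$. By (2), $\sum_ic_i[U_{\mathsf t_i}]=0$ for every schedule.

**Step 3: the risk violates both identities.** At test time, $h=\alpha$. We evaluate all sequences at $T$, so that $u=\tau$, and write
$$M_{i_1\dots i_l}=\sum_{t_1<\dots<t_l}\alpha_{t_1}^{i_1}\cdots\alpha_{t_l}^{i_l}.$$

The sum over $v$ in (2) depends only on the unrooted marked tree. The trees in (4) are, in order, a path, a star, and three copies of the fork with legs of lengths $1,1,2$. Their sums are
$$\begin{aligned}
\text{path}&=2\,IIIu+2u\,IIu+(Iu)^2\\
&=M_{22}+4(M_{211}+M_{121}+M_{112})+16M_{1111},\\
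\text{star}&=u^4+4I(u^3)\\
&=M_4+8M_{31}+4M_{13}+6M_{22}+24M_{211}+24M_{121}+12M_{112}+48M_{1111},\\
\text{fork}&=u^2Iu+2I(u\,Iu)+u\,I(u^2)+II(u^2)\\
&=2M_{31}+M_{13}+3M_{22}+12M_{211}+10M_{121}+7M_{112}+28M_{1111}.
\end{aligned}$$
The signed total is $\text{path}+\text{star}-2\,\text{fork}$, which equals
$$D_5=M_4+4M_{31}+2M_{13}+M_{22}+4M_{211}+8M_{121}+2M_{112}+8M_{1111}\ \ge\ \tau^4/6 .$$
The inequality is a termwise comparison with the multinomial expansion of $\tau^4$.

Write ● for a marked vertex and ○ for an unmarked one. The trees in (5) are the paths ○○●●, ○○●●, ○●○●, ●○○●, followed by two stars with centers ○ and ●. Each has two marked vertices. At test time $J=\bar zI$, where $\bar z$ is the mean support label and $\mathbb E\bar z^2=1/m$. The first two paths cancel, and the signed total is
$$\begin{aligned}
D_4&=\tfrac1m\big[(IIu+u\,Iu)-2u\,Iu+(u^3+I(u^2))-2I(u^2)\big]\\
&=\tfrac1m\big[M_3+M_{21}+2M_{12}+2M_{111}\big]\ \ge\ \frac{\tau^3}{3m}.
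\end{aligned}$$

Use (5) if $\mathcal J=\mathcal R$ and $1/m\ge\tau$. Otherwise use (4), whose tasks have no marks and hence satisfy $\mathcal L_{\rm emp}=\mathcal R$. In every case,
$$\Big\|\sum_ic_i[\nabla\mathcal J_{\mathsf t_i}]\Big\|\ge\kappa^5\Delta/12.\tag{6}$$

**Step 4: moment matching.** Fix an integer $N\ge1$. Put $\lambda_0=1/(4N^2)$ and $\rho=c_*\lambda_0$, with a small constant $c_*$, and let $\mathcal B=[\lambda_0,1]\times[-\rho,\rho]^k$.

For a univariate polynomial $f$ of degree at most $N$, Bernstein's inequality gives $|f'(0)|\le(N/\rho)\sup_{[-\rho,\rho]}|f|$. Markov's inequality gives $\sup_{[0,1]}|f'|\le2N^2\sup_{[0,1]}|f|$, and hence $|f(0)|\le2\sup_{[\lambda_0,1]}|f|$. Consequently,
$$|[f]|\le2(N/\rho)^k\sup_{\mathcal B}|f|$$
for polynomials of degree at most $N$ in each variable. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $\mathcal B$ with $\|\mu\|\le CN^{15}$ and $\int f\,d\mu=[f]$ for all such polynomials.

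Let $r=2/H\ge2$. Allow complex $\lambda,\epsilon_v$ of modulus at most $r$, and complex starting points of norm at most $3/2$. On the complex ball of radius 2, both $|Q_z|$ and $\|\nabla Q_z\|$ are at most $Cr$. For small $\kappa$, a run of length at most $H$ moves at most $C\kappa rH\le1/2$, and so stays in that ball. This includes the test-time run, since $\tau\le H$.

For $\|\theta\|\le1$, it follows that $U$ is bounded by $Cr$ on this polydisc of parameters. By Cauchy's estimate in $\theta$, so is $\nabla\mathcal J$. Their Taylor coefficients of total degree $j$ are thus at most $Cr^{1-j}$. Truncating at degree $N$ in each variable changes them by at most $Cr^{-N}$ on $\mathcal B$, and leaves $[\,\cdot\,]$ unchanged. Therefore
$$\Big\|\int f\,d\mu-[f]\Big\|\le C\|\mu\|r^{-N}\qquad\text{for }f\in\{U,\nabla\mathcal J\}.\tag{7}$$

Place the measure $c_i\mu$ on the tasks of tree $\mathsf t_i$. The resulting signed measure has total mass zero, because $[1]=0$. Its positive and negative parts each have mass $3\|\mu\|$. Normalize them to obtain $\mathbb P$ and $\mathbb P'$. By Step 2, (6) and (7),
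$$\|U_{\mathbb P}-U_{\mathbb P'}\|\le Cr^{-N},\qquad \|\nabla\mathcal J_{\mathbb P}-\nabla\mathcal J_{\mathbb P'}\|\ge cN^{-15}\Delta-Cr^{-N}.$$
We have $r^{-K}=\delta\le\Delta$ and $K\ge1$. Take $N=\lceil C_1K\rceil$ with a large constant $C_1$. Then $r^{-N}\le\delta\,2^{-N/2}$, and both claimed inequalities follow.

**Step 5: convex losses in $\mathcal F_p$.** For small $c_*$ and parameters in $\mathcal B$, the polynomial $Q_z$ is convex on $\|\theta\|\le4$. Let $\chi$ be a smooth cutoff equal to 1 for $\|\theta\|\le3$ and to 0 for $\|\theta\|\ge4$.

Let $\Omega(\theta)=\varphi(\|\theta\|)$, where $\varphi$ is smooth, vanishes on $[0,2]$, has $\varphi''>0$ on $(2,5)$, and is affine beyond 5. Scale $\varphi$ so that $\nabla^2\Omega$ dominates $-\nabla^2(\chi Q_z)$ on the shell $3\le\|\theta\|\le4$. Then $\kappa(\chi Q_z+\Omega)$ is convex, and it lies in $\mathcal F_p$ for small $\kappa$. It equals $\kappa Q_z$ on the ball of radius 2, which contains every run considered above.

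Finally, for a start in the unit ball, every final loss equals $\kappa\lambda\big(\tfrac12\|\theta\|^2+O(\kappa+c_*)\big)$. Each objective is therefore larger on the unit sphere than at the origin, and so has a stationary point inside the ball. ∎
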